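# A Direct Proof of Attraction for Flow Control with Persistent Estimation Error

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, self-contained proof of the attraction theorem of Mehyar, Spanos and Low for dual-gradient flow control with price estimation error, with their region and their full range of stepsizes. By treating the movement of the price during a step as one more estimation error, we obtain descent from a single scalar inequality at each source. The theorem needs three conditions that its original statement leaves unstated: the error bounds stay away from zero, some link can be saturated, and the initial prices lie in a bounded set. Under these conditions we bound the time until some link is near capacity. Finally, we show by example that none of the three can be dropped, and that the stepsize bound is sharp.**

## I. Introduction

Congestion control can be viewed as a distributed method for maximizing the total utility of the users of a network [4], [5]. In the algorithm of Low and Lapsley [5], each link adjusts a price according to its excess load, and each source responds to the total price on its path. Mehyar, Spanos and Low [6] studied this algorithm when the sources can only estimate that price. Their main result, Theorem 1 of [6], says that under a reduced stepsize bound the link rates enter a region around capacity whose width is proportional to the error.

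The proof in [6] regards the price update as an inexact gradient step on the dual function. It takes the Lipschitz constant of the dual gradient from [5] and applies the Descent Lemma [3]. It then solves an auxiliary minimization over the possible exact gradients, and uses weak duality for a lower bound. We know of no other proof of this theorem. Later work treats different error models, including stochastic feedback [9], errors bounded in norm [1], and relative errors in unconstrained gradient descent [8].

Our proof uses none of these four ingredients, and the exact gradient never appears in it. The idea is that a source is wrong about the price for two reasons: its estimate is off, and the price moves during the step. One Lipschitz inequality for a function of one variable covers both. We keep from [6] the plan of decreasing a potential until the region is reached. The potential is the dual function up to a constant, written through integrals of the demand curves in the manner of Paganini [7]. Estimating the second-order term source by source is also a known device; see [2].

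Read literally, the statement in [6] is false. Its proof omits the projection of prices onto $[0,\infty)$, passes from a positive decrease at each step to a uniform one, and does not track the initial prices. We treat the projected algorithm and make three conditions explicit: error bounds that stay away from zero, a link that can be saturated, and bounded initial prices. Section V shows that the conclusion can fail when any one of them is removed. The region and the stepsize range are unchanged.

## II. Model, Assumptions, and Notation

We use the model of [5], [6]. There are finitely many links $l$, with capacities $c_l$, and finitely many sources $s$. Source $s$ uses a nonempty set $L(s)$ of links, and link $l$ carries a nonempty set $S(l)$ of sources. The rate of source $s$ lies in $I_s=[m_s,M_s]\subset[0,\infty)$, and its utility is $U_s$. The assumptions of [6] are:

C1: Each $U_s$ is increasing, strictly concave and twice continuously differentiable on $I_s$, and $\sum_{s\in S(l)}m_s\le c_l$ for every $l$.

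C2: $-U_s''\ge 1/\alpha_s>0$ on $I_s$.

Put $\bar\alpha=\max_s\alpha_s$, $\bar L=\max_s|L(s)|$, $\bar S=\max_l|S(l)|$, $M=\max_s M_s$, and $K=\bar\alpha\bar L\bar S$. For a vector $z$ indexed by links, write $z^s=\sum_{l\in L(s)}z_l$.

The *demand* $X_s(q)$ at a price $q\in\mathbb R$ is the maximizer of $U_s(x)-qx$ on $I_s$. It is found by clipping $q$ to $[U_s'(M_s),U_s'(m_s)]$ and applying $U_s'^{-1}$. Thus $X_s(q)\ge m_s$, with equality for $q\ge U_s'(m_s)$. Also $X_s(0)=M_s$, because $U_s'(M_s)\ge0$. Clipping does not increase distances, so C2 and the Mean Value Theorem give

$$|X_s(q)-X_s(q')|\le\alpha_s|q-q'|. \tag{1}$$

Starting from prices $p(0)\ge0$, the algorithm with stepsize $\gamma$ and estimation errors $v_s(t)$ is

$$x_s(t)=X_s\big(p^s(t)+v_s(t)\big),\qquad y_l(t)=\sum_{s\in S(l)}x_s(t), \tag{2}$$

$$p_l(t+1)=\big[p_l(t)-\gamma r_l(t)\big]^+,\qquad r_l(t)=c_l-y_l(t), \tag{3}$$

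where $[z]^+=\max\{z,0\}$. The errors may depend on the trajectory in any way.

Let $\varepsilon_s(t)$ be any numbers with $|v_s(t)|\le\varepsilon_s(t)$, and put $e_l(t)=\sum_{s\in S(l)}\alpha_s\varepsilon_s(t)$. For a fixed $0\le\eta<1$, the region of interest is given by

$$\eta\,|c_l-y_l(t)|<e_l(t)\quad\text{for some } l. \tag{4}$$

The choice $\varepsilon_s=|v_s|$ gives exactly inequality (7) of [6]. The applications in [6] use upper bounds for $|v_s|$, so we allow both.

Two of the three further conditions are:

C3: There is a $\delta>0$ with $e_l(t)\ge\delta$ for all $l$ and $t$.

C4: Some link satisfies $\sum_{s\in S(l)}M_s\ge c_l$.

Both error models of [6] satisfy C3. For $n$-bit feedback the bound is $\varepsilon_s=2^{-n}$. For packet marking with round-trip time $d_s$ it is $\varepsilon_s=1/(2d_sx_s)\ge1/(2d_sM_s)$. Condition C4 excludes only networks in which every link has spare capacity even when all sources send at full rate.

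## III. Price Movement as Estimation Error

For $p\ge0$ define

$$V(p)=\sum_l\Big(c_l-\sum_{s\in S(l)}m_s\Big)p_l+\sum_s\int_{p^s}^{\infty}\big(X_s(q)-m_s\big)\,dq .$$

Every term is nonnegative, so $V\ge0$. The $s$th integrand vanishes beyond $U_s'(m_s)$. Hence, if all $p_l\le P$,

$$V(p)\le V_P:=P\sum_lc_l+\sum_s(M_s-m_s)\,U_s'(m_s). \tag{5}$$

Fix a time $t$, suppress it in the notation, and let $\Delta=p(t+1)-p(t)$. In the difference $V(p+\Delta)-V(p)$ the terms containing $m_s$ cancel. Since $\sum_ly_l\Delta_l=\sum_sx_s\Delta^s$, we obtain

$$\begin{aligned}V(p+\Delta)-V(p)&=\sum_lc_l\Delta_l-\sum_s\int_0^{\Delta^s}X_s(p^s+u)\,du\\&=\sum_lr_l\Delta_l+\sum_s\int_0^{\Delta^s}\big[X_s(p^s+v_s)-X_s(p^s+u)\big]\,du.\end{aligned} \tag{6}$$

*The estimation error $v_s$ and the price movement $u$ enter (6) as two perturbations of the same demand curve.* One application of (1) therefore controls both.

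## IV. Attraction under Estimation Error

We use the notion of attraction in [6], with the third condition, a bound on the initial prices, written in.

Definition: The solution set of (4) is an *attraction region* if for every $P\ge0$ there is an integer $N$ such that every trajectory with initial prices in $[0,P]$ satisfies (4) at some time $t<N$.

Theorem 1: Under C1–C4, the solution set of (4) is an attraction region whenever

$$0<\gamma<\frac{2(1-\eta)}{\bar\alpha\bar L\bar S}. \tag{7}$$

With $\kappa=1-\eta-\gamma K/2>0$, one may take

$$N=2\left\lfloor\frac{\eta^2V_P}{\kappa\gamma\delta^2}\right\rfloor+2 .$$

Proof. Suppose that (4) fails at every $t<N$. At these times $\delta\le e_l\le\eta|r_l|$ for all $l$. In particular $\eta>0$.

a) Decrease of the Potential: By (1), the last integrand in (6) is at most $\alpha_s(\varepsilon_s+|u|)$ in absolute value. Its integral is therefore at most

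$$\alpha_s\varepsilon_s|\Delta^s|+\frac{\alpha_s}{2}(\Delta^s)^2\le\sum_{l\in L(s)}\Big(\alpha_s\varepsilon_s|\Delta_l|+\frac{\bar\alpha\bar L}{2}\Delta_l^2\Big),$$

by the triangle and Cauchy–Schwarz inequalities. The update (3) gives $r_l\Delta_l\le0$ and $|\Delta_l|\le\gamma|r_l|$. Summing over the sources,

$$V(p+\Delta)-V(p)\le\sum_l|\Delta_l|\Big(-|r_l|+e_l+\frac K2|\Delta_l|\Big)\le-\kappa\sum_l|r_l\Delta_l|. \tag{8}$$

b) Counting the Steps: By (8), none of the first $N$ steps increases $V$. If $p(t+1)\ne0$, some link has $p_l(t+1)>0$ and hence $\Delta_l=-\gamma r_l$. Such a step lowers $V$ by at least $\kappa\gamma\delta^2/\eta^2$.

If $p(t)=0$, then $x_s\ge M_s-\alpha_s\varepsilon_s$ by (1). The link in C4 then has $r_l\le e_l<|r_l|$, so $r_l<0$ and $p(t+1)\neq0$.

Thus at least half of $p(1),\dots,p(N)$ are nonzero, and

$$V(p(N))\le V_P-\frac N2\cdot\frac{\kappa\gamma\delta^2}{\eta^2}<0 .$$

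This contradicts $V\ge0$. ■

Three comments relate the theorem to the remaining assertions made with it in [6].

First, [6] allows arbitrary initial rates. If $x_s(0)\in I_s$ is not given by (2), we still have $p_l(1)\le P+\gamma\bar SM$. The theorem then applies from time 1.

Second, [6] asserts a uniform bound on return times. This holds when the errors are also bounded, say $|v_s(t)|\le\bar v$. Let $Q=\max_sU_s'(m_s)+\bar v$, and enlarge $P$ so that $P\ge Q+\gamma\bar SM$. A link priced at $Q$ or more has all its sources at their minimum rates, so by C1 its price cannot rise. Any other price rises by at most $\gamma\bar SM$. All prices therefore stay in $[0,P]$, and (4) holds at least once in every $N$ consecutive times.

Third, inequality (8) uses neither C3 nor C4. Under C1, C2 and (7) alone, a trajectory that violates (4) at all $t<n$ satisfies

$$\kappa\gamma\sum_{t<n}\ \sum_{l:\ \Delta_l(t)=-\gamma r_l(t)}r_l(t)^2\le V(p(0)). \tag{9}$$

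The calculation in [6] concerns the case in which the projection never acts, and then the inner sum runs over all links. In that case (9) forces entry before time $N$ as soon as $\max_le_l(t)\ge\delta$ for all $t$, without C4. So we use C4, and C3 on every link, only to handle the projection.

## V. Role of the Assumptions

In all the examples, $\varepsilon_s=|v_s|$ and each source has utility $x-x^2/2$ on $[0,1]$. Then C1 and C2 hold with $\alpha_s=1$, and $X_s(q)=1-q$ for $0\le q\le1$. Each trajectory is checked by substitution in (2) and (3).

### One Source and One Link

Here $K=1$. In a)–c) we take $\eta=\gamma=1/2$, which satisfies (7).

a) Without C3: Let $c=1/2$ and $u_t=4^{-t-1}$. Then $p(t)=1/2+u_t$, $v(t)=u_t/2$ is a trajectory with $r(t)=3u_t/2$. Since $\eta|r|=3u_t/4>e$, inequality (4) never holds, although the error is never zero.

b) Without C4: Let $c=2$, $v\equiv1/8$ and $p(0)=0$. The price stays at zero, and $\eta|r|=9/16>e$ forever.

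c) Without a Bound on Initial Prices: Let $c=1/2$, $v\equiv1/8$ and $p(0)=1+n/4$. For $t\le n$ the rate is zero, the price falls by $1/4$ per step, and $\eta|r|=1/4>e$. No single $N$ works for all $n$.

d) At the Stepsize Bound: Let $0<\eta<1$, $\gamma=2(1-\eta)$, $c=1/2$ and $\sigma_t=(-1)^t/4$. Then $p(t)=1/2+(1-\eta)\sigma_t$, $v(t)=\eta\sigma_t$ is a trajectory with $r(t)=\sigma_t$. Conditions C1–C4 hold, but $\eta|r|=e$ at all times, so (4) never does. Hence the range (7) cannot be extended even to its upper endpoint.

### Three Sources and Two Links

As in [6], the conclusion concerns some link, and that link cannot be named in advance. Let source 1 use link 1, source 2 use link 2, and source 3 use both, so that $K=4$. Take $c_1=c_2=5/4$, $\eta=1/2$, $\gamma=1/5$ and $\sigma_t=(-1)^t/1000$. Then

$$p(t)=\Big(\tfrac14+\sigma_t,\ \tfrac14+8\sigma_t\Big),\qquad v(t)=(\sigma_t,\ 64\sigma_t,\ -\sigma_t)$$

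is a trajectory with $r(t)=(10\sigma_t,80\sigma_t)$, and all hypotheses of Theorem 1 hold. Link 2 always satisfies the inequality in (4). Link 1 never does, because $\eta|r_1|=5|\sigma_t|>2|\sigma_t|=e_1$. The network is symmetric, so the mirror-image trajectory reverses the roles of the links.

## VI. Conclusion and Future Work

We have proved the attraction theorem of [6] for the projected algorithm, with the original region and stepsize range, under C1–C4 and for bounded initial prices. The proof consists of the identity (6), the scalar inequality (1), and a count of steps. It also gives an explicit bound on the entry time.

Mehyar, Spanos and Low raised the question of extending their theorem to all links. The last example shows that, with the same inequality at each link, such an extension needs more than C1–C4, even when every link is saturated at the optimum. We leave open which restrictions on the errors would suffice.
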